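# The Attainable Level of Conservativeness in Robust Semidefinite Programming with Rational Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study strict linear matrix inequalities whose data depend rationally on $l$ uncertain parameters, which may be repeated and which range over a product of Euclidean balls. The standard Lagrange relaxation of such a constraint can be infinitely conservative. For complex parameters, we give a randomized construction of an SDP of polynomial size that is safe with high probability and has level of conservativeness at most $\sqrt{6l}$. We then show that the exponent $1/2$ is optimal. Unless NP has randomized quasi-polynomial time algorithms, no algorithm running in quasi-polynomial time achieves the level $\sqrt l\,2^{-(\log_2 l)^\gamma}$, for any fixed $\gamma>0$. The hard instances have size quasi-polynomial in $l$. The same threshold holds for approximating the complex structured singular value with repeated scalar blocks, and the worst-case spectral radius of a matrix affine in real parameters.

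## 1 Introduction

### 1.1 SDPs with rational data

Ben-Tal, El Ghaoui and Nemirovski [3] approximate the robust counterpart of an uncertain SDP in two settings. When $l$ parameters enter affinely, their approximation has level of conservativeness at most $\sqrt l$: a solution it rejects fails once the uncertainty set is enlarged by that factor. When the parameters enter rationally, they give a Lagrange relaxation with no general bound on its quality. They close by asking how far conservativeness can be reduced while the approximation stays of reasonable size.

The rational case contains the structured singular value $\mu$ of robust control [9]; see [19] for a recent account. Three obstacles are known.

- *Exact computation.* Computing $\mu$ is NP-hard even for purely complex parameters [22].
- *The standard bound.* The ratio of the scaling bound to $\mu$ is unbounded even for non-repeated complex parameters [23]. With repeated parameters it can be infinite (section 5.1).
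- *Real parameters.* Real $\mu$ is hard to approximate [10]. For robust SDP with real rational dependence, attaining any finite level is NP-hard (section 5.2).

This leaves the question of what can be guaranteed for complex parameters. We show that, in terms of $l$, the answer is $l^{1/2}$ up to a factor $l^{o(1)}$.

For the upper bound, we impose the constraint exactly on polynomially many random complex discs. The lower bound is our main result. We encode an interactive proof in a homogeneous polynomial, so that a prover who cheats loses almost a full factor $\sqrt l$ per degree. This bound assumes that NP is not contained in $\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$.

### 1.2 Problem definition

The uncertain constraint is given by a linear-fractional representation (LFR)

$$
\mathbf F(y,\delta)=F(y)+G(y,\delta)+G(y,\delta)^*,\qquad G(y,\delta)=L(y)\Delta(I-D\Delta)^{-1}R, \tag{1}
$$

where $\Delta=\Delta(\delta)=\mathrm{diag}(\delta_1I_{r_1},\dots,\delta_lI_{r_l})$. The Hermitian $n\times n$ matrix $F(y)$ and the matrix $L(y)$ are affine in $y\in\mathbf R^m$. The integers $r_i\ge1$ are arbitrary, and $r=\sum_i r_i$. The perturbation set is

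$$
\mathcal D=\{\delta=(\delta^1,\dots,\delta^N):\ \delta^k\in\mathbf C^{n_k},\ \|\delta^k\|_2\le1\},\qquad n_1+\dots+n_N=l. \tag{2}
$$

We write $\mathcal D_{\mathbf R}=\mathcal D\cap\mathbf R^l$, and $\mathrm{spr}$ for the spectral radius. For $\mathcal E\subset\mathbf C^l$, let

$$
\mathcal X_{\mathcal E}=\{y:\ \det(I-D\Delta(\delta))\ne0\text{ and }\mathbf F(y,\delta)\succ0\text{ for all }\delta\in\mathcal E\}.
$$

The robust counterpart maximizes $b^Ty$ over $\mathcal X_{\mathcal D}$. An approximation with feasible set $\mathcal X$ in the $y$-variables is *safe* if $\mathcal X\subset\mathcal X_{\mathcal D}$. It has *level of conservativeness at most* $\kappa$ if, in addition, $\mathcal X_{\kappa\mathcal D}\subset\mathcal X$.

This is the setting of [3, section 3], with two changes: inequalities are strict, and $\delta$ is complex. A safe approximation is also safe for $\mathcal D_{\mathbf R}$, but its level is measured against complex perturbations.

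Section 2 contains the approximation and section 3 the lower bound. Section 4 treats $\mu$ and the worst-case spectral radius, and section 5 gives two examples.

## 2 A counterpart built from discs

Fix $\tau\ge\ln(2N)$ and $\eta\in(0,1)$. With $C$ a sufficiently large absolute constant, set

$$
\kappa=\sqrt{l\Big(\frac{2\ln2}{\tau}+\frac4{\min_kn_k}\Big)},\qquad s=\big\lceil Ce^{\tau}\big(\tau r^2\ln(2r)+\ln(1/\eta)\big)\big\rceil .
$$

Let $g$ be a standard complex Gaussian vector, with density $\pi^{-l}e^{-\|g\|_2^2}$. Draw $s$ independent copies of the vector $u$ with blocks

$$
u^k=\sqrt{l/(\tau n_k)}\;g^k. \tag{3}
$$

Let $\mathcal U$ be the set of those copies that lie in $\kappa\mathcal D$.

**Theorem 2.1** *Consider the semidefinite program in $y$ and Hermitian $r\times r$ matrices $S_u$,*

$$
\begin{array}{c}
\max\ b^Ty\ \text{ subject to, for all }u\in\mathcal U,\quad S_u\succ0,\\[2mm]
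\begin{bmatrix}F(y)&L(y)\Delta(u)\\ \Delta(u)^*L(y)^*&0\end{bmatrix}\succ
\begin{bmatrix}R&D\Delta(u)\\0&I\end{bmatrix}^*
\begin{bmatrix}S_u&0\\0&-S_u\end{bmatrix}
\begin{bmatrix}R&D\Delta(u)\\0&I\end{bmatrix}.
\end{array} \tag{4}
$$

*With probability at least $1-\eta$, it is a safe approximation with level of conservativeness at most $\kappa$, simultaneously for all data $F,L,D,R$ with the given $r_1,\dots,r_l$.*

For $\tau=\ln(2N)$ the program has polynomial size and $\kappa\le\sqrt{6l}$. For a single ball, larger values of $\tau$ give $\kappa=O(1+\sqrt{l/\tau})$.

### 2.1 Random directions and test sets

**Lemma 2.1** *Let $A(z)$ be a square matrix linear in $z\in\mathbf C^l$. Let $\|e\|_2=1$ and $h=\mathrm{spr}\,A(e)>0$. Then $\mathrm{Prob}\{\mathrm{spr}\,A(g)>th\}\ge e^{-t^2}$ for all $t>0$.*

**Proof.** Write $g=\zeta e+g'$ with $g'\perp e$, and condition on $g'$. Let $p$ be the order of $A$, and let

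$$
E=\{\zeta:\mathrm{spr}\,A(\zeta e+g')\le th\}.
$$

The polynomial $\zeta\mapsto\mathrm{Tr}\,A(\zeta e+g')^j$ has degree at most $j$, and its coefficient of $\zeta^j$ is $c_j=\mathrm{Tr}\,A(e)^j$. On $E$ its modulus is at most $p(th)^j$.

By Pólya's theorem [20], if $f$ is monic of degree $j$, then $\{|f|\le a^j\}$ has area at most $\pi a^2$. So whenever $c_j\neq0$,

$$
\mathrm{area}(E)\le\pi t^2h^2(p/|c_j|)^{2/j}.
$$

The series $\sum_jc_jz^j=\sum_i(1-\lambda_iz)^{-1}$, where $\lambda_i$ are the eigenvalues of $A(e)$, has radius of convergence $1/h$. Hence $\limsup|c_j|^{1/j}=h$, and $\mathrm{area}(E)\le\pi t^2$. Among sets of this area, the centered disc has the largest Gaussian measure, namely $1-e^{-t^2}$. ∎

Call $\mathcal U$ a *test set* if it has the following property.

> For every $M\in\mathbf C^{r\times r}$ such that $I-M\Delta(\delta)$ is singular for some $\delta\in\mathcal D$, there is $u\in\mathcal U$ with $\mathrm{spr}(M\Delta(u))\ge1$.

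Such matrices $M$ exist, so a test set is nonempty.

**Lemma 2.2** *The set $\mathcal U$ is a test set with probability at least $1-\eta$.*

**Proof.** Put $\mathcal R_M=\{u\in\kappa\mathcal D:\mathrm{spr}(M\Delta(u))\ge1\}$.

$1^0$. Suppose $I-M\Delta(\delta)$ is singular, with $\delta\in\mathcal D$. The vector $z$ with blocks $\sqrt{n_k}\,\delta^k$ has norm at most $\sqrt l$. Apply Lemma 2.1 with $t=\sqrt\tau$ and $e=z/\|z\|_2$ to the matrix obtained from $M\Delta(\cdot)$ by this change of variables. Then $h\ge1/\sqrt l$, so the vector (3) satisfies $\mathrm{spr}(M\Delta(u))>1$ with probability at least $e^{-\tau}$.

Since $\mathbf E\exp(\|g^k\|_2^2/2)=2^{n_k}$, we have

$$
\mathrm{Prob}\{\|g^k\|_2^2>2n_k\ln2+4\tau\}\le e^{-2\tau}.
$$

Thus $u\notin\kappa\mathcal D$ with probability at most $Ne^{-2\tau}\le e^{-\tau}/2$. It follows that $\mathcal R_M$ has probability at least $e^{-\tau}/2$.

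$2^0$. By the Schur–Cohn criterion [16], all roots of a monic polynomial of degree $r$ lie in the open unit disc if and only if a certain Hermitian $r\times r$ matrix is positive definite. The entries of this matrix are quadratic in the coefficients and their conjugates. So, for fixed $u$, membership in $\mathcal R_M$ is decided by the signs of $r$ polynomials of degree at most $2r^2$ in the $2r^2$ real coordinates of $M$.

A family defined by $p$ inequalities of degree $d$ in $v$ real parameters has VC dimension $O(v\ln(2pd))$ [11]. Our family therefore has dimension $V=O(r^2\ln(2r))$.

By the $\epsilon$-net theorem [7], a sample of size $O(\epsilon^{-1}(V\ln(1/\epsilon)+\ln(1/\eta)))$ meets every member of probability at least $\epsilon$, with probability at least $1-\eta$. Take $\epsilon=e^{-\tau}/4$. ∎

**Remark 2.1** The samples can be taken rational. Each $\mathcal R_M$ meets a real coordinate line in $O(r^3)$ intervals. Replace the real coordinates of $u$, one at a time, by discrete variables whose distribution functions are uniformly within $\epsilon'$ of the original ones. The probability of $\mathcal R_M$ changes by $O(lr^3\epsilon')$. So $O(\tau+\ln r)$ bits per coordinate keep it above $e^{-\tau}/4$.

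### 2.2 Quality of approximation

**Proof of Theorem 2.1.** Assume that $\mathcal U$ is a test set. For $u\in\mathcal U$, let $\mathcal E_u=\{\lambda u:|\lambda|\le1\}$.

$1^0$. *The constraints of (4) indexed by $u$ can be satisfied if and only if $y\in\mathcal X_{\mathcal E_u}$.*

This is the classical exactness of the relaxation for one complex parameter. Put $L_u=L(y)\Delta(u)$ and $D_u=D\Delta(u)$. The matrix inequality says that

$$
\xi^*F(y)\xi+2\,\mathrm{Re}\,\xi^*L_up>q^*S_uq-p^*S_up,\qquad q=R\xi+D_up, \tag{5}
$$

for all $(\xi,p)\neq0$.

Suppose (5) holds with $S_u\succ0$. If $p=\lambda q$ and $|\lambda|\le1$, its right-hand side is nonnegative. Taking $\xi=0$ shows that $I-\lambda D_u$ is nonsingular. Taking $p=\lambda(I-\lambda D_u)^{-1}R\xi$ then gives $\mathbf F(y,\lambda u)\succ0$.

Conversely, let $y\in\mathcal X_{\mathcal E_u}$, so that $\mathrm{spr}\,D_u<1$. We use the strict Kalman–Yakubovich–Popov lemma [12, 21]. It states that if a Hermitian form in $(\xi,p)$ is positive on all nonzero solutions of $\lambda^{-1}p=D_up+R\xi$, $|\lambda|=1$, then it strictly dominates $q^*S_uq-p^*S_up$ for some Hermitian $S_u$. This gives (5). With $\xi=0$ we get $S_u\succ D_u^*S_uD_u$, and hence $S_u\succ0$.

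$2^0$. Each disc $\mathcal E_u$ lies in $\kappa\mathcal D$. So every $y\in\mathcal X_{\kappa\mathcal D}$ is feasible for (4).

$3^0$. Let $y$ be feasible for (4). Then $F(y)\succ0$. Suppose that the constraint fails at $\hat\delta\in\mathcal D$.

If $I-D\Delta(\hat\delta)$ is singular, the test set property with $M=D$ gives a singular point on some $\mathcal E_u$. This contradicts $1^0$.

Otherwise, there is $\xi\ne0$ such that the function

$$
f(\delta)=\xi^*F(y)\xi+2\,\xi^*G(y,\delta)\xi
$$

has $\mathrm{Re}\,f(\hat\delta)\le0$. The number $c=f(0)-f(\hat\delta)$ has positive real part. For $M=D-(2/c)R\xi\xi^*L(y)$, the formula for a rank-one update gives

$$
\det(I-M\Delta(\delta))=\det(I-D\Delta(\delta))\,\frac{f(\delta)-f(\hat\delta)}{c}
$$

wherever $f$ is defined. The left-hand side vanishes at $\hat\delta$. By the test set property, it also vanishes at a point $\delta$ of some $\mathcal E_u$.

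At that point $\det(I-D\Delta(\delta))\ne0$, so $f(\delta)=f(\hat\delta)$. Then $\xi^*\mathbf F(y,\delta)\xi=\mathrm{Re}\,f(\delta)\le0$, again contradicting $1^0$. ∎

## 3 The exponent 1/2 cannot be improved

Fix $\gamma\in(0,1)$ and put

$$
\Gamma(l)=\sqrt l\;2^{-(\log_2l)^\gamma}.
$$

We also fix any rule, computable in time polynomial in $l$, that assigns block sizes $n_1,\dots,n_N$ to each $l$. The polydisc ($N=l$) and the ball ($N=1$) are examples.

**Theorem 3.1** *Assume $\mathrm{NP}\not\subset\mathrm{BPTIME}(2^{(\log n)^{O(1)}})$. Then no randomized algorithm running in time quasi-polynomial in its input size distinguishes the following two cases, given an LFR (1) with rational data and a point $y$:*

*(a) $y\notin\mathcal X_{\mathcal D_{\mathbf R}}$;*

*(b) $y\in\mathcal X_{\Gamma(l)\mathcal D}$.*

*This holds already for scalar constraints with $\det(I-D\Delta)\equiv1$ and input size $2^{(\log l)^{O(1)}}$.*

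A safe approximation of level $\Gamma(l)$ rejects $y$ in case (a) and accepts it in case (b). So no such approximation can be built and tested in quasi-polynomial time, whether or not it is an SDP.

The theorem follows from a statement about polynomials. A *layered representation* of a form $P$ of degree $\nu$ is an identity

$$
P(\delta)=A_1(\delta)A_2(\delta)\cdots A_\nu(\delta),
$$

where $A_1$ is a row, $A_\nu$ is a column, and all entries are linear forms with rational coefficients.

**Theorem 3.2** *There is a randomized reduction, running in time $2^{J^{O(1)}}$, that maps a 3-CNF formula $\varphi$ in $2^J$ variables to a layered representation of a form $P$ of degree $\nu$ in $l\ge2^J$ variables, such that:*

*(i) if $\varphi$ is satisfiable, then $P(\delta)\ge1$ for some $\delta\in\{\pm1\}^l$;*

*(ii) if $\varphi$ is unsatisfiable, then with probability $1-o(1)$,*

$$
|P(\delta)|^{1/\nu}\le\frac1{4\Gamma(l)}\cdot\frac{\|\delta\|_2}{\sqrt l}\qquad\text{for all }\delta\in\mathbf C^l .
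$$

**Proof of Theorem 3.1.** Replace each block $\delta^k$ in $P$ by $\lceil\sqrt{n_k}\rceil\,\delta^k$, and call the resulting form $\hat P$. Since $\sqrt{n_k}\le\lceil\sqrt{n_k}\rceil\le2\sqrt{n_k}$, the two cases of Theorem 3.2 become

$$
\max_{\mathcal D_{\mathbf R}}\hat P\ge1\qquad\text{and}\qquad\max_{\mathcal D}|\hat P|^{1/\nu}\le\frac1{2\Gamma(l)}. \tag{6}
$$

They give cases (a) and (b) for the constraint $1-\mathrm{Re}\,\hat P(\delta)>0$.

To obtain an LFR, place the factors of $\hat P$ on the block superdiagonal of a nilpotent matrix $B(\delta)=\sum_i\delta_iB_i$. Then $\hat P$ is the top right entry of $B(I-B)^{-1}$. With $X=[B_1\ \cdots\ B_l]$ and $Y=[I\ \cdots\ I]^T$,

$$
B(I-B)^{-1}=X\Delta(I-YX\Delta)^{-1}Y,\qquad\det(I-YX\Delta)\equiv1 .
$$

An algorithm as in the theorem would thus decide 3SAT in randomized quasi-polynomial time. ∎

We now prove Theorem 3.2. The vector $\delta$ will have one block for each leaf of a tree. Each block correlates strongly with a short list of labels. Random hash functions keep the lists short as they are decoded up the tree. An interactive proof then forces a cheating prover off these lists.

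### 3.1 Labels and lists

Fix an integer $a>1/\gamma$, so that $a\ge2$, and let $J$ be large. Let $T$ be the power of two with $J^{a+1}\le T<2J^{a+1}$. Put

$$
d=2^{J^a},\qquad Q=T^{J^{a+1}},\qquad l=T^Jd .
$$

Let $\mathbb F\subset\mathbb E$ be fields with $T$ and $Q$ elements. Define

$$
\Lambda_J=d,\qquad\Lambda_j=5T^2(2^J+J)\,\Lambda_{j+1}\quad(0\le j<J),\qquad w=(T-1)\lceil\log_2\Lambda_0\rceil .
$$

Then $\log\Lambda_0=O(J^a)$ and $w=J^{O(1)}$. In particular, $Q$ exceeds any fixed power of $\Lambda_0$.

The nodes of depth $j$ of the tree are the words $v\in\mathbb F^j$, $0\le j\le J$. The children of $v$ are the words $v\alpha$, $\alpha\in\mathbb F$. A *label* of depth $j$ is a pair $(x,\sigma)$, consisting of a table $x:\{0,1\}^{J-j}\to\mathbb F$ and a *tag* $\sigma\in\mathbb E^j$.

For $j<J$, split $x$ into halves $x',x''$ according to the first bit of its argument, and put

$$
x^\alpha=x'+\alpha x''.
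$$

Any two of the tables $x^\alpha$ determine $x$.

For each tag $\sigma$ of length $j<J$, independently choose a uniformly random polynomial $H_\sigma$ of degree at most $w$ in the entries of $x$, with coefficients in $\mathbb E$. The *$\alpha$-child* of $(x,\sigma)$ is the label

$$
\big(x^\alpha,(\sigma,H_\sigma(x))\big).
$$

Let $\Omega=\mathbb F\times\mathbb E^J$ be the set of labels of depth $J$. For each $\omega\in\Omega$, independently choose a uniformly random $e_\omega\in\{\pm1\}^d$. Put $\theta=\lceil\sqrt{8(\ln|\Omega|+5)}\rceil$. Then $\theta=J^{O(1)}\le\sqrt d$.

**Lemma 3.1** *With probability $1-o(1)$, the following both hold.*

*(a) For every $z\in\mathbf C^d$, fewer than $d$ labels $\omega\in\Omega$ satisfy $|e_\omega^Tz|>\theta\|z\|_2$.*

*(b) Let $j<J$ and $\alpha\ne\beta$, and let $Y,Y'$ be any sets of at most $\Lambda_{j+1}$ labels of depth $j+1$. Then at most $\Lambda_j/T^2$ labels of depth $j$ have their $\alpha$-child in $Y$ and their $\beta$-child in $Y'$.*

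**Proof.** $1^0$. If (a) fails, some $d$ of the vectors $e_\omega$ form a matrix of norm greater than $\theta\sqrt d$. The unit sphere of $\mathbf R^d$ has a $1/4$-net with at most $9^d$ points. By Hoeffding's inequality and a union bound, the probability of failure is at most

$$
|\Omega|^d\cdot81^d\cdot2e^{-\theta^2d/8}\le2(81e^{-5})^d=o(1).
$$

$2^0$. We show that the values of $H_\sigma$ at any $\Lambda_0$ or fewer distinct tables are independent and uniform.

Take a set of between two and $\Lambda_0$ tables. Choose an entry that is not constant on it, and the least frequent value taken there. A polynomial of degree $T-1$ in this entry is nonzero on exactly the tables with that value, and these form at most half of the set.

Repeating this, we find a polynomial of degree at most $w$ that is nonzero at exactly one table of the set. So no such set is the support of a linear relation among the evaluation functionals. These functionals are therefore linearly independent, which proves the claim.

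$3^0$. Fix $j,\alpha,\beta,Y,Y'$, and put $p=\Lambda_j/T^2=5(2^J+J)\Lambda_{j+1}$. There are at most $\Lambda_{j+1}^2$ triples $(x,\sigma,h)$ such that

$$
(x^\alpha,(\sigma,h))\in Y,\qquad(x^\beta,(\sigma,h))\in Y'.
$$

If (b) fails, then $p$ of these triples, with distinct pairs $(x,\sigma)$, satisfy $H_\sigma(x)=h$. By $2^0$, this has probability at most $(\Lambda_{j+1}^2/Q)^p\le Q^{-p/2}$.

There are at most $Q^{2^J+J}$ labels of any depth. Hence there are at most $Q^{2p/5}$ pairs of nonempty sets $Y,Y'$. Since $p\ge10$, the total probability of failure is at most $JT^2/Q=o(1)$. ∎

Write $\delta\in\mathbf C^l$ as a family of blocks $\delta^v\in\mathbf C^d$, indexed by the leaves $v\in\mathbb F^J$. These blocks are unrelated to those in (2). We attach a list $\mathcal L_v$ of labels to each node.

- For a leaf, $\mathcal L_v=\{\omega:|e_\omega^T\delta^v|>\theta\|\delta^v\|_2\}$.
- For any other node, $\mathcal L_v$ consists of the labels whose $\alpha$-child lies in $\mathcal L_{v\alpha}$ for at least two values of $\alpha$.

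When the conclusions of Lemma 3.1 hold, induction from the leaves gives, for every $\delta$,

$$
|\mathcal L_v|\le\Lambda_j\qquad\text{for all }v\text{ of depth }j. \tag{7}
$$

### 3.2 An interactive game

For a table $x$ on $\{0,1\}^m$, let $\tilde x$ be its multilinear extension to $\mathbb E^m$. A *claim* is a pair $(z,b)\in\mathbb E^m\times\mathbb E$. The table $x$ *satisfies* the claim if $\tilde x(z)=b$.

We use the sum-check protocol [15] between a prover and a verifier whose random choices are public. The verifier has no access to $x$.

**Lemma 3.2** *Let $m\ge1$, let $f$ be a polynomial over $\mathbb E$ of degree at most $w$ in the entries of a table on $\{0,1\}^m$, and let $h\in\mathbb E$. There is a protocol exchanging $O(wm)$ elements of $\mathbb E$, at the end of which the verifier either rejects or outputs $w$ claims, with the following properties.*

*(a) If $f(x)=h$, the prover can ensure that there is no rejection and that $x$ satisfies all the claims.*

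*(b) If $f(x)\ne h$, then for any prover, this outcome has probability at most $2wm/Q$.*

**Proof.** For suitable multilinear polynomials $c_0,\dots,c_w$, the value $f(x)$ is the sum over $z_1,\dots,z_w\in\{0,1\}^m$ of

$$
\Phi(z_1,\dots,z_w)=\sum_{i=0}^wc_i(z_1,\dots,z_w)\,\tilde x(z_1)\cdots\tilde x(z_i).
$$

The polynomial $\Phi$ has degree at most two in each of its $wm$ variables.

The running value starts at $h$. For each variable in turn, the prover sends a polynomial of degree at most two, asserted to be the sum of $\Phi$ over the later variables. The verifier checks that its values at $0$ and $1$ add up to the running value. He then fixes the variable at a random point of $\mathbb E$, and takes the value there as the new running value.

At the end, the prover sends $b_1,\dots,b_w$. The verifier checks that the running value equals $\sum_ic_i(z_1,\dots,z_w)b_1\cdots b_i$, and outputs the claims $(z_t,b_t)$.

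Part (a) is clear. For (b), a false running value that passes the check remains false after one round, except with probability $2/Q$. If the last running value is false and the last check passes, then $b_t\ne\tilde x(z_t)$ for some $t$. ∎

Index the variables of $\varphi$ by $\{0,1\}^J$. Take the polynomials $x_i(1-x_i)$, together with one polynomial of degree at most three for each distinct clause. We obtain at most $9\cdot8^J$ polynomials $f_1,f_2,\dots$ whose common zeros are exactly the satisfying assignments.

The *state* of the game consists of a node, a tag and a list of claims. A rejection is recorded but does not stop the play. Thus all plays have the same sequence of types of moves.

*Opening.* The node is the root and the tag is empty. The verifier picks a random $\zeta\in\mathbb E$. The players run Lemma 3.2 on the equation $\sum_i\zeta^if_i(x)=0$, which produces the initial claims.

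*Descent.* At a node $v$ of depth $j<J$, with tag $\sigma$:

1. The prover sends $h\in\mathbb E$. The players run Lemma 3.2 on $H_\sigma(x)=h$ and add the resulting claims to the list.
2. For each claim $(z,b)$, write $z=(z_0,z')$ with $z_0\in\mathbb E$. The prover sends $b',b''\in\mathbb E$, and the verifier checks that $b=(1-z_0)b'+z_0b''$.
3. The verifier picks a random $\alpha\in\mathbb F$. The node becomes $v\alpha$, the tag becomes $(\sigma,h)$, and each claim is replaced by $(z',b'+\alpha b'')$.

*End.* At a leaf, each claim prescribes a value for the single entry of the table. The verifier rejects unless all of these values are the same element $x\in\mathbb F$. If he has never rejected, the *outcome* is the pair $(v,\omega)$ formed by the leaf and the label $\omega=(x,\sigma)$.

The leaf is uniformly distributed, whatever the prover does. A play exchanges $J^{O(1)}$ bits.

**Lemma 3.3** *(a) If $\varphi$ is satisfiable, some strategy of the prover is never rejected, and its final label $\omega=\omega(v)$ depends only on the leaf.*

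*(b) Let $\varphi$ be unsatisfiable, and let the conclusions of Lemma 3.1 hold. Then for every $\delta$ and every strategy, the probability of an outcome with $\omega\in\mathcal L_v$ is at most $2J/T$.*

**Proof.** For (a), label the root with a satisfying assignment, and each other node with the appropriate child of its parent's label. The prover answers truthfully about the label of the current node.

For (b), call a state at node $v$ with tag $\sigma$ *lost* if there has been a rejection, or if no $x$ with $(x,\sigma)\in\mathcal L_v$ satisfies all the claims. If the final state is lost, there is no outcome with $\omega\in\mathcal L_v$.

$1^0$. Every table in the list of the root violates some $f_i$. By (7) and Lemma 3.2, the state after the opening is lost except with probability

$$
\Lambda_0(9\cdot8^J+2wJ)/Q .
$$

$2^0$. Suppose the state at a non-leaf node $v$ is lost, with no rejection so far, and the prover has just sent $h$. Let $\mathcal C$ be the set of tables $x$ such that $(x^\alpha,(\sigma,h))\in\mathcal L_{v\alpha}$ for at least two values of $\alpha$. By (7), $|\mathcal C|\le T^2\Lambda_0^2$.

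If $x\in\mathcal C$ and $H_\sigma(x)=h$, then $(x,\sigma)\in\mathcal L_v$, so $x$ violates an existing claim. To each other $x\in\mathcal C$ we apply Lemma 3.2(b). Except with probability $2wJT^2\Lambda_0^2/Q$, after step 1 either there has been a rejection or every $x\in\mathcal C$ violates a claim.

$3^0$. In that event, at most one $\alpha$ in step 3 leads to a state that is not lost. Indeed, suppose that two values $\alpha\neq\beta$ do, as witnessed by tables $x_\alpha$ and $x_\beta$. Let $x$ be the unique table with $x^\alpha=x_\alpha$ and $x^\beta=x_\beta$. Then $x\in\mathcal C$. For each claim,

$$
\tilde x'(z')+\alpha\tilde x''(z')=b'+\alpha b'',\qquad\tilde x'(z')+\beta\tilde x''(z')=b'+\beta b''.
$$

Hence $\tilde x'(z')=b'$ and $\tilde x''(z')=b''$. The check in step 2 then gives $\tilde x(z)=b$. So $x$ satisfies every claim, a contradiction.

Step 3 therefore contributes at most $1/T$ at each of the $J$ levels. By the choice of $Q$, all the other error terms together are at most $1/T$. ∎

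### 3.3 From the game to a polynomial

**Proof of Theorem 3.2.** Let $W$ be the number of sequences of random choices of the verifier. These are equally likely. Let $q\ge2$ be an even integer of size $J^{O(1)}$, at least the number of bits the prover sends in a play.

We attach a form to each position of the game.

- A completed play with a rejection receives $0$.
- A completed play with outcome $(v,\omega)$ receives $(e_\omega^T\delta^v/d)^q$.
- A position where the prover moves receives the sum of the forms of its successors.
- A position where the verifier moves receives their product.

Let $P$ be the form at the initial position. It has degree $\nu=qW$. Expanding the products gives

$$
P(\delta)=\sum_\pi\ \prod_{\text{plays of }\pi}\big(e_\omega^T\delta^v/d\big)^q, \tag{8}
$$

where $\pi$ ranges over the deterministic strategies of the prover that are never rejected. Each strategy has $W$ plays. A strategy specifies each message for at most $W$ histories of the verifier, so there are at most $2^{qW}=2^\nu$ strategies.

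$1^0$. *Size.* The game has $2^{J^{O(1)}}$ positions. All polynomials and vectors used in it can be generated and evaluated in time $2^{J^{O(1)}}$.

Layered representations are multiplied by concatenation. Those of equal length are added by joining the first factors side by side, stacking the last factors, and taking direct sums of the others. The dimensions never exceed the number of plays. So a layered representation of $P$ is obtained in time $2^{J^{O(1)}}$.

$2^0$. *The satisfiable case.* Take $\delta^v=e_{\omega(v)}$, with $\omega(v)$ from Lemma 3.3(a). The truthful strategy contributes $1$ to (8). All other terms are nonnegative, since $\delta$ is real and $q$ is even. Thus $P(\delta)\ge1$.

$3^0$. *The unsatisfiable case.* Assume the conclusions of Lemma 3.1, and fix $\delta\in\mathbf C^l$ and a strategy in (8).

In every play, $|e_\omega^T\delta^v|\le\sqrt d\,\|\delta^v\|_2$. By Lemma 3.3(b), the stronger bound $|e_\omega^T\delta^v|\le\theta\|\delta^v\|_2$ holds in all but a fraction $2J/T\le2/J^a$ of the plays. Also, each leaf occurs in the same number of plays.

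The $\nu$-th root of the modulus of the corresponding term of (8) is therefore at most

$$
\frac\theta d\Big(\frac{\sqrt d}\theta\Big)^{2/J^a}\Big(\prod_v\|\delta^v\|_2\Big)^{1/T^J}\le\frac{2\theta}d\cdot\frac{\|\delta\|_2}{T^{J/2}} .
$$

Here we used $d^{1/J^a}=2$ and the arithmetic–geometric mean inequality. Summing over at most $2^\nu$ strategies gives

$$
|P(\delta)|^{1/\nu}\le\frac{4\theta}{\sqrt d}\cdot\frac{\|\delta\|_2}{\sqrt l}.
$$

Finally, $\sqrt d=\sqrt l\,T^{-J/2}$, and since $a\gamma>1$,

$$
\log_2\big(16\,\theta\,T^{J/2}\big)=O(J\log J)\le J^{a\gamma}\le(\log_2l)^\gamma
$$

for large $J$. Hence $4\theta/\sqrt d\le1/(4\Gamma(l))$, which proves (ii). ∎

### 3.4 Comparison with earlier results

The scenario approach [8] also samples constraints, but it certifies feasibility for most perturbations. Inflated samples were used for chance constraints in [18]. Theorem 2.1 certifies feasibility for all perturbations. Its closest relative is Barvinok's restriction of polynomials to random subspaces [1], which gives factors of the same order per degree. Our test sets are a metric version of the hitting sets of Heintz and Schnorr.

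For forms of bounded degree on the sphere, algorithms and integrality gaps are given in [5]. In Theorem 3.2 the degree is quasi-polynomial. The large degree is what lets products compute geometric means over the verifier's choices.

The game combines known devices: the sum-check protocol [15], a fixed proof followed by an interaction [13], and the folding of tables used in [2]. Hash trees that bind a prover to a short list appear, under cryptographic assumptions, in [6, 14]. The passage from formulas to matrix products goes back to Valiant [24]. We are not aware of an earlier use of these devices to bound conservativeness, or of an earlier determination of the exponents in the next section.

## 4 Special cases

We say that a number is *approximated within a factor* $\kappa$ if the output lies between that number and $\kappa$ times that number. The lower bounds in this section use the complexity assumption of Theorem 3.1.

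### 4.1 The complex structured singular value

Put $\mu(M)=\max_{\delta\in\mathcal D}\mathrm{spr}(M\Delta(\delta))$. For $N=l$, this is the structured singular value with $l$ repeated complex scalar blocks.

**Corollary 4.1** *The number $\mu(M)$ can be approximated within a factor $O(\sqrt l)$ in randomized polynomial time. It cannot be approximated within the factor $\Gamma(l)$ in randomized quasi-polynomial time.*

**Proof.** Take a test set with $\tau=\ln(2N)$, using Remark 2.1. If $\mu(M)>0$, apply the test set property to $M/\lambda$, where $\lambda$ is an eigenvalue attaining $\mu(M)$. This gives

$$
\mu(M)\le\max_{u\in\mathcal U}\mathrm{spr}(M\Delta(u))\le\sqrt{6l}\,\mu(M).
$$

These inequalities also hold when $\mu(M)=0$.

For the lower bound, arrange the factors of $\hat P$ as the blocks of a cyclic matrix $A(\delta)=\sum_i\delta_iA_i$. The diagonal blocks of $A(\delta)^\nu$ are the cyclic permutations of the product defining $\hat P$. Hence

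$$
\mathrm{spr}\,A(\delta)=|\hat P(\delta)|^{1/\nu}. \tag{13}
$$

For $M=[I\ \cdots\ I]^T[A_1\ \cdots\ A_l]$, the matrices $M\Delta(\delta)$ and $A(\delta)$ have the same nonzero eigenvalues. Now apply (6). ∎

### 4.2 The worst-case spectral radius with real parameters

For square matrices $A_0,\dots,A_l$, let

$$
\varrho=\max_{\delta\in\mathcal D_{\mathbf R}}\mathrm{spr}\Big(A_0+\sum_i\delta_iA_i\Big).
$$

The condition $\varrho<1$ expresses robust stability in discrete time under constant real parameters.

**Corollary 4.2** *The number $\varrho$ can be approximated within a factor $O(\sqrt l)$ in randomized polynomial time. It cannot be approximated within the factor $\Gamma(l)$ in randomized quasi-polynomial time.*

**Proof.** The lower bound follows from (6) and (13), with $A_0=0$.

For the upper bound, let $\varrho'$ be the maximum of $\mathrm{spr}(\delta_0A_0+\sum_i\delta_iA_i)$ over complex $|\delta_0|\le1$ and $\delta\in\mathcal D$. This is a structured singular value with $l+1$ parameters, and $\varrho\le\varrho'$. It suffices to prove $\varrho'\le(2+\sqrt5)\varrho$.

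Let $p$ be the order of the matrices, and put $f_j(\delta)=\mathrm{Tr}(A_0+\sum_i\delta_iA_i)^j$. Then $|f_j|\le p\varrho^j$ on $\mathcal D_{\mathbf R}$. For $x+ix'\in\mathcal D$ with $x,x'$ real, the function

$$
t\mapsto f_j\big(x\cos t/\sqrt5+x'\sin t/2\big)
$$

is a trigonometric polynomial of degree at most $j$, bounded by $p\varrho^j$ on the real line. Evaluating it at $t=i\ln(2+\sqrt5)$ gives

$$
|f_j(x+ix')|\le p(2+\sqrt5)^j\varrho^j .
$$

By homogeneity, the same bound holds for $\mathrm{Tr}(\delta_0A_0+\sum_i\delta_iA_i)^j$ when $|\delta_0|=1$. The maximum principle extends it to $|\delta_0|\le1$. Take $j$-th roots and the upper limit, as in Lemma 2.1. ∎

### 4.3 Affine perturbations

Suppose $G(y,\delta)=\frac12\sum_i\delta_iF^i(y)$ with $F^i(y)$ real symmetric. Then $\mathbf F(y,\delta)$ depends only on $\mathrm{Re}\,\delta$, so the real and complex counterparts coincide. In this case Theorem 2.1 recovers, up to a constant, the bound $\sqrt l$ of [3, Theorem 2.2]. Theorem 3.1 does not cover affine dependence, for which better bounds are known when the perturbation matrices have low rank [4].

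## 5 Examples

### 5.1 The Lagrange relaxation has no finite level

We use a classical space of nilpotent matrices. Let

$$
\delta_1A_1+\delta_2A_2=\begin{bmatrix}0&\delta_1&0\\ \delta_2&0&\delta_1\\0&-\delta_2&0\end{bmatrix},\qquad D=\begin{bmatrix}I\\I\end{bmatrix}[A_1\ A_2],\qquad r_1=r_2=3 .
$$

Then $\det(I-D\Delta)\equiv1$. With $F=1$, $L=0$ and $R=0$, the constraint holds on all of $\mathbf C^2$.

The strict form of the relaxation in [3, Corollary 3.1] requires $S\succ0$ with

$$
S\succ D^T(\Pi_1S\Pi_1+\Pi_2S\Pi_2)D,
$$

where $\Pi_1,\Pi_2$ are the coordinate projections onto the two blocks. Both $\Pi_1D$ and $\Pi_2D$ would then be strict contractions in the norm defined by $S$. But their product has the nonzero eigenvalues of $A_1A_2=\mathrm{diag}(1,-1,0)$. So this relaxation is infeasible, while (4) is feasible.

### 5.2 Why the level is measured against complex perturbations

Let $A$ be the adjacency matrix of a graph on $l$ vertices with independence number $\alpha$. For a positive integer $c$, put

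$$
p(\delta)=c\sum_{i,j}(I+A)_{ij}\,\delta_i^2\delta_j^2-\Big(\sum_i\delta_i^2\Big)^2 .
$$

By the Motzkin–Straus theorem [17], the minimum of $p$ on the real unit sphere is $c/\alpha-1$.

If $\alpha\le c$, the constraint $1+l\,p(\delta)>0$ holds on all of $\mathbf R^l$. If $\alpha>c$, it fails at a real unit vector. Thus attaining any finite level against real perturbations is NP-hard, already for quartic dependence.

## 6 Concluding Remarks

For rational dependence on complex, possibly repeated parameters, the attainable level of conservativeness is $l^{1/2+o(1)}$. The upper bound comes from a randomized SDP of polynomial size. The lower bound assumes that NP has no randomized quasi-polynomial time algorithms.

Our hard instances repeat each parameter quasi-polynomially many times. We have not determined the attainable level for non-repeated parameters, or for representations whose order is a fixed polynomial in $l$. We also leave open whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.
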